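# SafeAssist: Tight Bounds on What a Lightweight Assistant Costs Its Boss

Claude

*Autonomous unpublished manuscript*

## Abstract

AutoAssist speeds up training by letting a small model, the *Assistant*, predict which instances are hard for the main model, the *Boss*, and skipping most of the others. We ask how much accuracy the Boss can lose when the Assistant is learned and too small to be right. Let $\mathrm{OPT}$ be the optimal loss and $\gamma$ the base sampling probability. Uniform sampling and a perfect Assistant both give error at most $\mathrm{OPT}$. An Assistant that minimizes cross-entropy over the whole data has worst-case error $\Theta(\min\{\mathrm{OPT}/\gamma,\sqrt{\mathrm{OPT}}\})$. An Assistant trained only on the instances it accepts, as in the AutoAssist pipeline, has worst-case error $\Theta(\min\{1,\mathrm{OPT}/\gamma\})$, the same as an adversarial sampler. It can drive a linear SVM from its optimum to an error close to one. Stable failures of order $\min\{1,\mathrm{OPT}/\gamma\}$ exist for every logistic Assistant that is not a lookup table. Two weights in the Assistant's loss, and none in the Boss's, bring the error arbitrarily close to $\mathrm{OPT}$.

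## 1 Introduction

Late in training, most instances contribute little to the gradient, but recognizing them takes a forward pass. Zhang, Yu and Dhillon [1] avoid this cost with AutoAssist. An Assistant predicts the probability $g$ that an instance's loss exceeds a threshold, and the instance reaches the Boss with probability $\gamma+(1-\gamma)g$. The Boss applies no importance weights.

The convergence theorem in [1] concerns an exact test on gradient norms with a vanishing threshold. The Assistant that is actually used is far from exact: in the image experiments, a logistic regression predicts the losses of a ResNet. Its mistakes change what the Boss learns, which changes the labels it must predict.

One might expect such an Assistant to perform somewhere between uniform sampling and exact shrinking. We show that it can be much worse than both, and we determine by how much. Our contributions are the following.

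- **A square-root law.** Any Assistant that does as well as constant predictors in full-data cross-entropy keeps the error below $\mathrm{OPT}+2\sqrt{\mathrm{OPT}}$. No convexity or convergence is needed. The square root is attained even by a calibrated Assistant.
- **Failure of self-training.** If the Assistant learns only from accepted instances, SGD started at the optimum can converge to error $1-O(\gamma^{1/3})$ although $\mathrm{OPT}=O(\gamma)$.
- **A dichotomy.** The equilibria of a self-trained logistic Assistant obey the square-root law on all problems if and only if its distinct feature vectors are linearly independent.
- **A repair.** With an inverse-probability weight and a class weight $\Lambda$ in the Assistant's loss, the error is at most $\mathrm{OPT}+2\sqrt{\mathrm{OPT}/\Lambda}$. This is tight up to constants for small $\gamma$.

## 2 Related Work

Importance sampling [2] reweights the selected gradients and so preserves the objective. Methods such as Selective-Backprop [3] omit the weights. For selection by exact losses, Kawaguchi and Lu [4] and Jin et al. [5] identify the modified objective being minimized, and Hu et al. [6] observe failures under label noise. The closest guarantee we know is that of Das et al. [7]. They show that greedy selection reaches a constant multiple of the optimal smooth convex loss, and they quantify the effect of approximate losses. There the quality of the approximation is an assumption. Kolossov, Montanari and Tandon [8] show that a better surrogate model can select worse data in one-shot selection.

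Several of our ingredients are known elsewhere. Covariate shift can move the limit of a misspecified likelihood fit, and importance weights undo this [9]. Misspecified learners that generate their own data are studied through Berk–Nash equilibria [10], and our notion of equilibrium is of this kind. Ensign et al. [11] correct a related feedback loop by discounting observations according to how likely they were to be collected. Seeing labels only on accepted instances is the apple tasting model [12]. Zhang and Chaudhuri [13] train an auxiliary classifier to have few false negatives, which is also the purpose of our class weight.

Our analysis differs from these in three ways: (1) the Assistant is learned in a closed loop with the Boss, (2) it is not assumed to be accurate, and (3) the upper and lower bounds match.

## 3 Full-data labels *vs* self-selected labels

### 3.1 The joint training loop

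Instances $\xi$ are drawn from a distribution, for example uniformly from a training set. The Boss has parameter $w\in\mathcal W$ and loss $f(w,\xi)\ge0$. After rescaling the threshold to one, the label "hard" is $z=\mathbf 1\{f(w,\xi)\ge1\}$. Define
$$\mathrm{err}(w)=\mathbb P(f(w,\xi)\ge1),\qquad \mathrm{OPT}=\mathbb Ef(w^*,\xi)=\min_w\mathbb Ef(w,\xi).$$
For the hinge loss, $\mathrm{err}$ is the misclassification rate, with ties counted as errors. Markov's inequality gives $\mathrm{err}(w^*)\le\mathrm{OPT}$.

The Assistant outputs $g(\xi)\in(0,1)$, and $\xi$ is accepted with probability $p=\gamma+(1-\gamma)g$, where $\gamma\in(0,1]$. Note that $\max\{\gamma,g\}\le p\le\gamma+g$. For a class weight $\Lambda\ge1$, the Assistant's loss is
$$\ell_\Lambda(g,z)=-\Lambda z\log g-(1-z)\log(1-g).$$
AutoAssist uses $\Lambda=1$. A *logistic* Assistant has $g=\sigma(\langle\phi,\psi(\xi)\rangle)$, where $\sigma$ is the sigmoid and the first coordinate of the feature vector $\psi$ is $1$.

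At step $k$ we draw $\xi_k$ and let $I_k$ indicate acceptance. The updates are
$$w_{k+1}=\Pi_{\mathcal W}\big(w_k-\eta_kI_k\nabla f(w_k,\xi_k)\big),\qquad \phi_{k+1}=\phi_k-\eta_kI_k\,\omega_k\nabla_\phi\ell_\Lambda(g_k,z_k).\tag{1}$$
Throughout, the step sizes are positive, with $\sum_k\eta_k=\infty$ and $Q:=\sum_k\eta_k^2<\infty$. We compare two choices of $\omega_k$.

- **Reweighted:** $\omega_k=1/p_k$. The expected update follows the loss averaged over all instances. For $\Lambda=1$, this is the objective stated in Section 5.2 of [1].
- **Self-trained:** $\omega_k=1$. The Assistant learns from the losses that the Boss returns, without correction. This models the pipeline in Section 5.3 of [1].

### 3.2 Recall determines the price

**Proposition 1.** *Let $p>0$ take finitely many values. If $w$ minimizes $\mathbb E[pf(\cdot,\xi)]$ and $\mathrm{err}(w)>0$, then*
$$\mathrm{err}(w)\le\mathrm{OPT}\cdot\frac{\max p}{\mathbb E[p\mid z=1]}.$$
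*For every such joint law of $(p,z)$, some convex problem attains equality.*

*Proof.* We have $\mathbb E[pz]\le\mathbb E[pf(w,\xi)]\le\mathbb E[pf(w^*,\xi)]\le\mathrm{OPT}\max p$.

For equality, take $\mathcal W=[0,1]$, $A=\{p=\max p\}$ and $f(w,\xi)=z(1-w)+\kappa w\mathbf 1_A$, with $\kappa=\mathbb E[pz]/\mathbb E[p\mathbf 1_A]$. The weighted loss is constant, so $w=0$ minimizes it, and its labels are $z$. The point $w=1$ shows that $\mathrm{OPT}\le\mathbb E[pz]/\max p$. ∎

The question is therefore what recall $\mathbb E[p\mid z=1]$ the Assistant's training produces.

### 3.3 A four-instance SVM

All our lower bounds for logistic Assistants use one Boss. Let $\mathcal W=[-1,1]^2$ and $f=\max(1-\langle a,w\rangle,0)$, where $a=yx$ is the signed input. There are four types of instance.

| Type | E | H | U | Z |
|---|---|---|---|---|
| $a$ | $(0,1)$ | $(1,0)$ | $(-1,0)$ | $(0,0)$ |
| probability | $m_E$ | $m_H$ | $m_U$ | $m_Z$ |

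On $\mathcal W$ the loss equals $1-\langle a,w\rangle$, so an accepted instance moves $w$ to $\Pi_{\mathcal W}(w+\eta_ka)$. Type Z is always hard. The coordinate $w^{(2)}$ never decreases, and type E is easy once it is positive. Types H and U compete for $w^{(1)}$.

The point $(1,1)$ has loss $2m_U+m_Z$ and is optimal when $m_H>m_U$. Every $w$ with $w^{(1)}\le0$ has error at least $m_H$.

## 4 Theoretical Analysis

We first give an upper bound that depends on the training procedure only through two inequalities. The pair $(w,g)$ may be random, for example the state at a random step of a run. Expectations are over this pair and a fresh instance.

**Property 1.** For some $\delta_B,\delta_A\ge0$ and $\theta>0$:

- (B) $\mathbb E[pf(w,\xi)]\le\mathbb E[pf(w^*,\xi)]+\delta_B$;
- (A) $\mathbb E\,\ell_\Lambda(g,z)\le\mathbb E\,\ell_\Lambda(c,z)+\delta_A$ for the constant predictor $c=\theta/(1+\theta)$.

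**Theorem 1.** *Let $\varepsilon=\mathbb E\,\mathrm{err}(w)$ and $\alpha=\mathrm{OPT}+\delta_B$. Condition (B) implies $\varepsilon\le\alpha/\gamma$. Together with (A), it implies*
$$\varepsilon\le\Big(1+\frac1\theta\Big)\alpha+\frac{\log(1+\theta)+\delta_A}{\Lambda}.\tag{2}$$
*For $\theta=\sqrt{\Lambda\alpha}$, the right side is at most $\alpha+2\sqrt{\alpha/\Lambda}+\delta_A/\Lambda$.*

*Proof.* Since $z\le f$ and $p\le1$, condition (B) gives $\mathbb E[pz]\le\alpha$. The first claim follows from $p\ge\gamma$.

For all $g$ and $z$,
$$\Lambda z\le\frac{\Lambda gz}{c}+\ell_\Lambda(g,z)-\ell_\Lambda(c,z)+\log(1+\theta).$$
For $z=0$, this holds because $\ell_\Lambda(c,0)=\log(1+\theta)$. For $z=1$, it follows from $\log(c/g)\ge1-g/c$. Take expectations and use $\mathbb E[gz]\le\mathbb E[pz]\le\alpha$ to obtain (2). The last claim uses $\log(1+\theta)\le\theta$. ∎

Uniform sampling and a perfect Assistant both have $pz=z$, so for them (B) gives $\varepsilon\le\alpha$. We now show that the larger bounds of Theorem 1 are attained by the iteration (1).

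If $X_{k+1}=\Pi(X_k+\eta_kY_k)$, we call the conditional mean $d_k$ of $Y_k$ given the past the *drift* of $X$. We write $N_k=\sum_{j<k}\eta_j(Y_j-d_j)$ for its *noise*. We use a standard fact from stochastic approximation.

**Lemma 1.** *Let $|Y_k|\le K$, and let $\Pi$ be the identity or the projection onto $[-1,1]$. Fix $x$, with $x>-1$ in the second case. Almost surely, the following holds. If for some $c>0$ and all large $k$ we have $d_k\le-c$ whenever $X_k>x$, then $\limsup X_k\le x$.*

*Proof.* The martingale $N_k$ is bounded in $L^2$, so it converges almost surely. For large $k$, projection cannot increase a step taken from $X_k>x$. If $X_k>x$ for all large $k$, then $\sum\eta_k=\infty$ forces $X_k\to-\infty$, a contradiction. So $X_j\le x$ infinitely often. An excursion that starts at such a time $j$ exceeds $x$ by at most $K\eta_j+\sup_{k>j}|N_k-N_{j+1}|$, which tends to zero. ∎

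**Theorem 2.** *Let $0<\varepsilon\le\min\{1/40,1/\Lambda\}$. There are a four-instance SVM with $\mathrm{OPT}\le9\varepsilon(\gamma+2\Lambda\varepsilon)$ and a logistic Assistant with one binary feature that have the following property. Under either choice of $\omega_k$ and from any initial point, almost surely $\mathrm{err}(w_k)\ge\varepsilon$ for all large $k$.*

*Proof.* Let $m_H=\varepsilon$ and $m_U=m_Z=v:=3\varepsilon(\gamma+2\Lambda\varepsilon)$. Then $\mathrm{OPT}\le3v$. Also $v\le9\varepsilon$, so $m_E\ge1/2$.

Give E and H the feature vector $(1,1)$, and give U and Z the vector $(1,-1)$. These are orthogonal, so each update changes only the logit of its own group. Write $g_1,p_1,\omega_1$ and $g_2,p_2,\omega_2$ for the values in the two groups. In both training modes, $\omega_ip_i\in[\gamma,1]$.

The drift of $w^{(2)}$ is at least $\gamma/2$, so Lemma 1 applied to $-w^{(2)}$ shows that E is eventually easy. From then on, whatever the labels of H and U are, the drifts of the two logits satisfy
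$$d_1\le2\omega_1p_1\big[\Lambda\varepsilon(1-g_1)-g_1/2\big],\qquad d_2\ge2\omega_2p_2v\big[\Lambda(1-g_2)-g_2\big].$$
Lemma 1 gives $\limsup g_1\le2\Lambda\varepsilon$ and $\liminf g_2\ge1/2$.

The drift of $w^{(1)}$ is $\varepsilon p_1-vp_2$, whose limit superior is at most $v/3-v/2<0$. By Lemma 1, $w^{(1)}_k\to-1$. ∎

For $\Lambda=1$, this Assistant's predictions converge to the true frequency of hard instances in each group. The harm comes from dilution. The H instances sit among many easy ones and are sampled with probability about $\gamma+\varepsilon$, while their opponents are sampled at least about half the time.

Self-training can do much more damage, because the Assistant sees only a $\gamma$ fraction of the instances that would correct it.

**Theorem 3.** *Let $\Lambda=1$, $0<\gamma<1/6$ and $0<\varepsilon\le1/(1+60\gamma^{1/3})$. There are a four-instance SVM with $\mathrm{OPT}=36\gamma\varepsilon$, a logistic Assistant with one feature, and $Q_0>0$ that have the following property. Start the Boss at its optimum and the self-trained Assistant at $\phi=0$. If $Q\le Q_0$, then with probability at least $0.99$, $\mathrm{err}(w_k)\ge\varepsilon$ for all large $k$.*

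*Proof.* **The instance.** Let $m_H=\varepsilon$, $m_U=6\gamma\varepsilon$ and $m_Z=24\gamma\varepsilon$. Then $m_E\ge30\gamma^{1/3}\varepsilon$. The optimum is $(1,1)$, with loss $36\gamma\varepsilon$, and E is easy throughout the run. Set
$$h=\tfrac1{20},\qquad\tau=\tfrac h8,\qquad b=\tfrac13(\log\gamma-2h),$$
and choose $M\ge1$ with $6\gamma\varepsilon M^2h/16\ge|b|+1$.

Write V for the union of U and Z. The feature vectors are
$$\psi_E=(1,M),\qquad\psi_V=(1,-1/M),\qquad\psi_H=3\psi_E-2\psi_V.$$
The logits therefore satisfy $s_H=3s_E-2s_V$.

For a group $c$, let $r_c=\mathbb E[p(g-z)\mathbf 1_c]$ at the current state. Since $\psi_E\perp\psi_V$, the drifts of $s_E$ and $s_V$ are
$$d_E=-(1+M^2)(r_E+3r_H),\qquad d_V=(1+M^{-2})(2r_H-r_V).$$

**Drift estimates.** Consider the region $R=\{s_E\le b,\ s_V\ge-h\}$. In $R$ we have $s_H\le\log\gamma$, so $p_H\le2\gamma$ and $r_H\ge-2\gamma\varepsilon$. We also have $p_V\ge\sigma(-h)>0.48$. This gives three estimates.

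(a) If $s_E\ge b-h$, then $g_E\ge e^{b-h}/2\ge0.46\gamma^{1/3}$, so $r_E\ge m_Eg_E^2\ge6\gamma\varepsilon$. If the state is also in $R$, then $d_E\le0$.

(b) In $R$, if $s_V\le0$, then $-r_V\ge p_V(m_Z-m_U)/2\ge4.32\gamma\varepsilon$. Hence $d_V\ge0$.

(c) In $R$, the drift of $w^{(1)}$ is $m_Hp_H-m_Up_V\le-0.88\gamma\varepsilon$.

**Noise.** A step changes $s_E$ by at most $K\eta_k$, where $K=3(1+M^2)$. It changes $s_V$ by at most $4\eta_k\le K\eta_k$. Let $Q_0=\tau^2/(200K^2)$, so that $K\eta_k\le\tau$ for all $k$. By Kolmogorov's maximal inequality, with probability at least $0.99$ both noises stay in $[-\tau,\tau]$ forever. We work on this event.

**Entering $R$.** Let $t_k=\sum_{j<k}\eta_j$, and let $n$ be the last index with $t_n\le h/8$. Then $t_n\ge h/16$. Up to time $n$ the Boss has moved by at most $h/8$, so H is easy and $r_H\ge0$.

If $s_E>b-h$ at all times up to $n$, then (a) gives
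$$s_E(n)\le-6\gamma\varepsilon M^2t_n+\tau<b-h,$$
a contradiction. So $s_E(k_1)\le b-h$ for some $k_1\le n$. At that time $s_V(k_1)\ge-4t_n\ge-h/2$.

**Staying in $R$.** Suppose that $k>k_1$ is the first exit time.

If $s_E(k)>b$, let $j\in[k_1,k)$ be the last time with $s_E(j)\le b-h$. By (a), the drift is nonpositive at all times strictly between $j$ and $k$. Allowing $\tau$ for step $j$ and $2\tau$ for noise gives $s_E(k)\le b-h+3\tau<b$, a contradiction.

If $s_V(k)<-h$, let $j\in[k_1,k)$ be the last time with $s_V(j)\ge-h/2$. The same argument with (b) gives $s_V(k)\ge-h/2-3\tau>-h$, again a contradiction.

The state thus stays in $R$. By (c) and Lemma 1, $w_k^{(1)}\to-1$. ∎

In this run, the Assistant correctly learns that H is easy and stops sending it. The Boss then forgets H. The few H instances that still arrive cannot outweigh the easy instances that share their parameters.

The proof used a linear dependence among the feature vectors. Our next result shows that any dependence permits a stable failure.

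Take $\Lambda=1$. Call $(w,\phi)$ an *equilibrium* of self-training if $w$ minimizes $\mathbb E[pf(\cdot,\xi)]$ and $\mathbb E[p(g-z)\psi]=0$. Call it *stable* if three further conditions hold:

- the labels are constant near $w$;
- $w$ is the unique minimizer for all nearby $\phi$;
- the Jacobian of $\phi\mapsto\mathbb E[p(g-z)\psi]$ is positive definite on the span of the feature vectors that occur.

**Theorem 4.** *Let $\Psi$ be a set of vectors with first coordinate $1$, and consider problems whose feature vectors lie in $\Psi$.*

1. *If $\Psi$ is linearly independent, every equilibrium has $\mathrm{err}(w)\le\sqrt{\mathrm{OPT}}$.*
2. *Otherwise there is $L=L(\Psi)\ge2$ with the following property. For all $\gamma\in(0,1)$ and $0<\varepsilon\le1/(85L^2)$, some SVM of Section 3.3 has $\mathrm{OPT}\le56L\gamma\varepsilon$ and a stable equilibrium with $\mathrm{err}(w)\ge\varepsilon$. At this equilibrium, at most a fraction $1.5\sqrt\gamma$ of the accepted instances are hard.*

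In part 2, instances of the same type may carry different feature vectors.

*Proof.* **Part 1.** By independence, the equilibrium equation holds separately for each feature vector. Since $p>0$ is a function of $\psi$, we get $g=\mathbb E[z\mid\psi]$. Hence
$$\mathrm{err}(w)^2=(\mathbb Eg)^2\le\mathbb Eg^2=\mathbb E[gz]\le\mathbb E[pz]\le\mathrm{OPT}.$$

**Part 2: the features.** Take a minimal dependent subset $\psi_0,\dots,\psi_n$ of $\Psi$. Here $n\ge2$, because two distinct vectors with first coordinate $1$ are independent. Number the vectors so that $\psi_0$ has the coefficient of smallest absolute value in the dependence. Then
$$\psi_0=\sum_{c=1}^n\mu_c\psi_c,\qquad|\mu_c|\ge1,\qquad\sum_c\mu_c=1,$$
and $\psi_1,\dots,\psi_n$ are independent. Some $\mu_c$ must be negative. Therefore $L:=\sum_{\mu_c>0}\mu_c\ge2$, and the negative coefficients sum to $-(L-1)$.

Let $b$ satisfy $e^{2b}\le\gamma/(8L)$; we fix its value below. Choose $\phi$ with logit $b$ on each $\psi_c$ with $\mu_c>0$, and logit $0$ on each $\psi_c$ with $\mu_c<0$. Write $g_E,p_E$ and $g_V=1/2,\ p_V\ge1/2$ for the corresponding values. The logit on $\psi_0$ is $Lb$, so $g_0\le\gamma/(8L)$. Put $\rho=\varepsilon p_0(1-g_0)$. Then
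$$\gamma\varepsilon/2\le\varepsilon p_0/2\le\rho\le2\gamma\varepsilon.$$

**The data.** Assign masses as follows.

- On $\psi_0$, place mass $m_0=\varepsilon$ of type H.
- For $\mu_c>0$, place mass $m_c=\mu_c\rho/(p_Eg_E)$ of type E on $\psi_c$.
- For $\mu_c<0$, place mass $m_c=10|\mu_c|\rho/p_V$ on $\psi_c$, two fifths of type U and three fifths of type Z.

When $e^{2b}=\gamma/(8L)$, we have $p_Eg_E\ge g_E^2\ge\gamma/(32L)$. The total mass is then at most $\varepsilon(1+64L^2+40L)\le85L^2\varepsilon\le1$. It is continuous in $b$ and tends to infinity as $b\to-\infty$, so we can fix $b$ to make it one. The point $(1,1)$ gives
$$\mathrm{OPT}\le14(L-1)\rho/p_V\le56L\gamma\varepsilon.$$

**Equilibrium.** The Boss's weighted loss is linear. Its slope in $w^{(2)}$ is negative, and its slope in $w^{(1)}$ is $4(L-1)\rho-\varepsilon p_0>0$. So $w=(-1,1)$ is the unique minimizer, also for nearby $\phi$. Near this $w$, exactly the types H and Z are hard.

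Let $e_c$ be the hard fraction on $\psi_c$, and put $r_c=m_cp_c(g_c-e_c)$. Then $r_0=-\rho$ and $r_c=\mu_c\rho$ for $c\ge1$. Hence $\sum_{c\ge0}r_c\psi_c=0$, as required.

**Stability.** The derivative of $r_c$ with respect to its logit is
$$r_c'=m_cg_c(1-g_c)\big[p_c+(1-\gamma)(g_c-e_c)\big].$$
It satisfies the following bounds.

- For $\mu_c>0$: $r_c'\ge r_c/2=\mu_c\rho/2$.
- For $\mu_c<0$: $r_c'\ge m_c(p_V-\frac1{10})/4\ge2|\mu_c|\rho$.
- For $c=0$: $r_0'\ge-\varepsilon g_0\ge-\rho/(4L)$.

Let $u\ne0$ lie in the span of the features, and put $u_c=\langle u,\psi_c\rangle$. Cauchy–Schwarz gives $u_0^2\le(2L-1)\sum_{c\ge1}|\mu_c|u_c^2$. The quadratic form of the Jacobian is therefore
$$\sum_{c\ge0}r_c'u_c^2\ge\rho\Big(\frac12-\frac{2L-1}{4L}\Big)\sum_{c\ge1}|\mu_c|u_c^2>0.$$

Finally, the accepted hard mass is $\varepsilon p_0+6(L-1)\rho\le6L\rho$. The accepted mass of type E is $L\rho/g_E$. Their ratio is at most $6g_E\le1.5\sqrt\gamma$. ∎

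Part 2 applies to every logistic Assistant with more distinct feature vectors than parameters. For fixed $\varepsilon$ and $\gamma\to0$, it gives constant error with $\mathrm{OPT}\to0$. The error measured on the Boss's own batches also tends to zero, so the failure would not appear in that measurement.

## 5 SafeAssist: Learning with a Weighted Assistant

### 5.1 Two weights in the Assistant's loss

The two failures have separate causes. The weight $1/p$ removes the feedback behind Theorems 3 and 4, and the class weight counters the dilution in Theorem 2. Both use only quantities that the Assistant already has.

**Algorithm 1** (one step of SafeAssist)

- Draw $\xi$, and compute $g=\sigma(\langle\phi,\psi(\xi)\rangle)$ and $p=\gamma+(1-\gamma)g$.
- With probability $p$:
  - The Boss takes an ordinary step on $\xi$ and reports $z$.
  - Update $\phi\leftarrow\phi-\dfrac{\eta_k}{p}\big[(1-z)g-\Lambda z(1-g)\big]\psi(\xi)$.

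### 5.2 Accuracy and cost

Let $S_n=\sum_{k\le n}\eta_k$, and let $J\le n$ be an independent index with $\mathbb P(J=k)=\eta_k/S_n$. Define the average error, the acceptance rate, and the loss of a fixed Assistant $\phi$ by
$$\bar\varepsilon_n=\mathbb E\,\mathrm{err}(w_J),\qquad\bar p_n=\mathbb Ep_J,\qquad\bar\ell_n(\phi)=\mathbb E\,\ell_\Lambda\big(\sigma(\langle\phi,\psi(\xi_J)\rangle),z_J\big).$$

**Theorem 5.** *Let $\mathcal W$ be compact and convex with diameter $D$. Let each $f(\cdot,\xi)$ be convex with subgradients bounded by $G$, and let $\|\psi\|\le G'$. With any Assistant, $\limsup\bar\varepsilon_n\le\mathrm{OPT}/\gamma$. With Algorithm 1,*
$$\limsup_n\bar\varepsilon_n\le\mathrm{OPT}+2\sqrt{\mathrm{OPT}/\Lambda},$$
*and for every fixed $\phi$,*
$$\bar p_n\le\gamma+\bar\varepsilon_n+\bar\ell_n(\phi)+O(1/S_n).$$

*Proof.* Expand $\|w_{k+1}-w^*\|^2$, use convexity, sum over $k$ and take expectations. Given $\xi_k$ and the past, $I_k$ has mean $p_k$. This yields (B) for the state at time $J$, with
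$$\delta_B=\frac{D^2+G^2Q}{2S_n}.$$

The Assistant's loss is convex in $\phi$. Its reweighted gradient is unbiased and has second moment at most $\Lambda^2G'^2/\gamma$. The same expansion gives, for every $\phi$,
$$\mathbb E\,\ell_\Lambda(g_J,z_J)\le\bar\ell_n(\phi)+\frac{\|\phi-\phi_1\|^2+\Lambda^2G'^2Q/\gamma}{2S_n}.\tag{3}$$
Taking $\phi=(\log\theta,0,\dots,0)$ gives (A) with $\delta_A=O(1/S_n)$. Apply Theorem 1, let $n\to\infty$, and then optimize $\theta$. The cost bound follows from (3) and the inequality $p\le\gamma+z+\ell_\Lambda(g,z)$. ∎

Thus $\Lambda=4/(\delta^2\,\mathrm{OPT})$ gives error at most $(1+\delta)\mathrm{OPT}$, however poor the features are.

Good features still save work. Suppose one feature indicates a set of probability $\beta$ outside which no instance is ever hard. Compare with predictors that equal $\Lambda/(1+\Lambda)$ on this set and tend to zero elsewhere. Theorem 5 then gives
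$$\limsup_n\bar p_n\le\gamma+\beta\big(2+\log(1+\Lambda)\big).$$

### 5.3 The worst-case error

**Corollary 1.** *Let $0<\alpha\le1$. Take the supremum of $\limsup\bar\varepsilon_n$ over the problems of Theorem 5 with $\mathrm{OPT}\le\alpha$, and over features, initial points and step sizes. Up to absolute constants, it has the following values.*

| Assistant | Worst-case error |
|---|---|
| none, or perfect | $\alpha$ |
| adversarial | $\min\{1,\alpha/\gamma\}$ |
| self-trained, $\Lambda=1$ | $\min\{1,\alpha/\gamma\}$ |
| reweighted, $\Lambda=1$ | $\min\{\alpha/\gamma,\sqrt\alpha\}$ |
| reweighted, any $\Lambda\ge1$ | $\min\{\alpha/\gamma,\ \alpha+\sqrt{\alpha/\Lambda}\}$ |

*Proof.* The upper bounds follow from Theorem 5 and the remark after Theorem 1.

A problem with mass $\alpha$ of type Z and the rest of type E has $\mathrm{OPT}=\alpha$ and error at least $\alpha$ under every Assistant. This settles the first row, the next two rows when $\gamma\ge1/6$, and the last two rows when $\alpha\ge1/\Lambda$.

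In the remaining cases, apply Theorem 3 with $\varepsilon=\frac1{61}\min\{1,\alpha/\gamma\}$, or Theorem 2 with $\varepsilon=\frac1{40}\min\{\alpha/\gamma,\sqrt{\alpha/\Lambda}\}$. ∎

## 6 Conclusions

We have determined, up to constants, how much accuracy a learned Assistant can cost a Boss that uses no importance weights. Full-data cross-entropy can turn the optimal loss into its square root. Training on accepted instances alone can be as harmful as adversarial sampling, and among logistic Assistants only lookup tables are free of such equilibria. Two weights on the Assistant's side restore the guarantee of uniform sampling to any desired accuracy.

These are worst-case results, and we report no experiments. The dynamical theorems concern synchronous single-instance SGD. Theorem 3 uses a large feature scale and small steps, and Theorem 4 shows that bad equilibria exist without showing that training reaches them. How often they are reached in deep learning remains open.
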